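# A TRAPPING ARGUMENT FOR THE LIMIT SET THEOREM OF STOCHASTIC APPROXIMATION

Claude

*Autonomous unpublished manuscript*

**Abstract.** Benaïm proved in 1996 that, under the Kushner–Clark conditions, the limit set of a stochastic approximation sequence is connected and internally chain-recurrent for the averaged differential equation. We give a short proof under the original hypotheses, where the vectorfield is only continuous with unique integral curves. There are two steps: a) An open set that meets the limit set, and is a trap for the flow on the limit set, eventually contains the sequence. b) The chains issued from any point of the limit set define such a trap. The only theorem quoted is that of Arzelà and Ascoli, for Lipschitz functions.

**Key words.** stochastic approximation, ODE method, limit sets, chain recurrence, trapping regions

**AMS subject classifications.** 62L20, 37B20, 34D05

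## Introduction

Recursive procedures of the type introduced by Robbins and Monro (1951) update a parameter $w_n\in\mathbf R^m$ from random observations $\xi_n$ by a rule

$$w_{n+1}-w_n=\gamma_nH(w_n,\xi_n). \tag{1}$$

Throughout, the gains satisfy

$$\gamma_n>0,\qquad \gamma_n\to0,\qquad \sum_n\gamma_n=\infty .$$

Since the work of Ljung (1977) and Kushner and Clark (1978), it has been customary to average $H$ over the observations and to compare (1) with the resulting equation

$$\frac{dw}{dt}=\overline H(w). \tag{2}$$

The general form of this comparison is the limit set theorem of Benaïm (1996, Thm. 1.2):

> *If the iterates are bounded and the noise averages out, then their limit set $L$ is compact, connected and invariant under* (2), *and each of its points is chain-recurrent by chains that stay in $L$.*

The original proof first shows that the interpolated iterates track the flow uniformly on late time windows. For a non-Lipschitz field this step quotes the Kushner–Clark lemma. The proof then cuts chains out of the trajectory, takes a Hausdorff limit, and moves the chains into $L$ by uniform continuity of the flow.

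Benaïm and Hirsch (1996) made the tracking property the definition of an asymptotic pseudotrajectory. Benaïm (1999) and Benaïm, Hofbauer, and Sorin (2005) deduce the theorem from Conley's theorem on omega limit sets, applied to a translation flow on a function space. The most direct arguments that we know are those of Borkar (2008, Chap. 2) and Goebel and Teel (2026). Borkar assumes a Lipschitz field, obtains tracking from Gronwall's inequality, and moves the chains into $L$ by continuous dependence on initial conditions. Goebel and Teel work in the much wider setting of hybrid systems. They obtain internal chains by cutting a path into segments, approximating each by a solution inside the set under study, and joining the approximations (see their Lemma 2.7 and Theorem 2.8).

The proof below does not cut out and repair approximate chains. We define one open set $U$ from the exact chains in $L$ that start at a given point, and show that the iterates are eventually trapped in $U$. If they left $U$ infinitely often, a limit of the exits would be an orbit in $L$ leaving $U$, and the definition of $U$ forbids this. The argument needs no Gronwall estimate, no continuous dependence on initial conditions, no limit of sets, and no theorem on attractors or omega limit sets. Lipschitz and non-Lipschitz fields are treated together.

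The ingredients are classical. Lemma 3.1 is a form of the Kushner–Clark lemma, with the step interpolation used by Kushner and Yin (2003); we prove it in full. The observation that points reachable by chains form a trapping region goes back to Bowen (1975) and Conley (1978). Proposition 1.2 is a relative of Sharkovsky's weak incompressibility of omega limit sets (see Barwell, Good, Oprocha, and Raines (2013)) and of the fact that $L$ has no proper attractor (see Benaïm (1999, §5)). Our contribution is the shortcut obtained by applying the trapping argument directly to the iterates, with a trap chosen so that no regularity of the flow is needed.

The theorem and the trapping property are stated in §1. In §2 we show that the trapping property also gives the two standard convergence criteria at once. The whole proof is in §3, which does not depend on §2. The shadowing theorem of Benaïm (1996, §5), a separate result under stronger hypotheses, is not considered here.

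## 1. The limit set theorem

**Notation and definitions.** Fix a norm $\|\cdot\|$ on $\mathbf R^m$. We write $d$ for the associated distance and $\operatorname{clos}$ for closure. Let $\overline H$ be a continuous vectorfield on $\mathbf R^m$ with unique integral curves, and let $t\mapsto\Phi_t(p)$ be the solution of (2) equal to $p$ at time $0$. A set $X$ is *invariant* if $\Phi_t(p)$ is defined and lies in $X$ for all $p\in X$ and $t\in\mathbf R$.

Let $X$ be invariant and let $\delta,T>0$. A *$(\delta,T)$-chain in $X$ from $x$ to $y$* is a sequence $x=y_0,y_1,\dots,y_k=y$ in $X$, with $k\ge1$, such that for each $i<k$

$$\|\Phi_{t_i}(y_i)-y_{i+1}\|<\delta\quad\text{for some } t_i\ge T.$$

A nonempty compact invariant set $X$ is *internally chain-recurrent* if, for all $\delta,T>0$, each of its points is joined to itself by such a chain. Benaïm (1996) only requires $y_0$ to be within $\delta$ of $x$, so our chains are also chains in his sense.

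Put $\tau_0=0$ and $\tau_n=\gamma_0+\dots+\gamma_{n-1}$. The *limit set* $L$ of a sequence $\{w_n\}_{n\ge0}$ is the set of limits of its convergent subsequences.

**Statements.** The theorem is deterministic. For the random process (1), it applies to each sample path that satisfies its assumptions.

**THEOREM 1.1** (Benaïm (1996)). *Let $\overline H:\mathbf R^m\to\mathbf R^m$ be continuous with unique integral curves, and let*

$$w_{n+1}-w_n=\gamma_n\bigl(\overline H(w_n)+u_n+b_n\bigr). \tag{3}$$

*Suppose that*

- A1) *the sequence $\{w_n\}_{n\ge0}$ is bounded;*
- A2) *$b_n\to0$;*
- A3) *for every $T>0$,*

$$\lim_{n\to\infty}\ \sup_{\{k\,:\,0\le\tau_k-\tau_n\le T\}}\Bigl\|\sum_{i=n}^{k-1}\gamma_iu_i\Bigr\|=0 .$$

*Then $L$ is connected and internally chain-recurrent. Moreover, for all $x,y\in L$ and $\delta,T>0$ there is a $(\delta,T)$-chain in $L$ from $x$ to $y$.*

We shall deduce it from the following trapping property.

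**PROPOSITION 1.2.** *Under the assumptions of Theorem 1.1, let $U\subset\mathbf R^m$ be an open set that meets $L$. Suppose that, for some $T>0$,*

$$\Phi_t\bigl(L\cap\operatorname{clos}U\bigr)\subset U\qquad\text{for all } t\ge T. \tag{4}$$

*Then $w_n\in U$ for all large $n$. In particular, $L\subset\operatorname{clos}U$.*

## 2. Applications

We keep the assumptions of Theorem 1.1. The next two results are Proposition 3.1 and Corollary 3.3 of Benaïm (1996), where they are obtained by locating the chain-recurrent set. Here each follows from a choice of $U$.

**Stable equilibria.**

**COROLLARY 2.1.** *Let $w^*$ be an equilibrium with a neighborhood $N$ on which $\Phi_t\to w^*$ uniformly as $t\to\infty$. If $w_n$ lies infinitely often in a compact subset of the domain of attraction of $w^*$, then $w_n\to w^*$.*

*Proof.* The closed invariant set $L$ meets the domain of attraction, so it contains $w^*$. Every open ball $U$ centered at $w^*$ with closure in $N$ satisfies (4) for some $T$. Hence $L=\{w^*\}$. □

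**Lyapunov functions.**

**COROLLARY 2.2.** *Suppose that the equilibria of (2) are isolated and that a continuous function $V:\mathbf R^m\to\mathbf R$ decreases strictly along every nonconstant solution. Then $w_n$ converges to an equilibrium.*

*Proof.* The compact set $L$ contains finitely many equilibria. If $V$ is not constant on $L$, choose $c$ strictly between $\min_LV$ and $\max_LV$ and different from the values of $V$ at these equilibria. Then $U=\{V<c\}$ meets $L$ and satisfies (4), so $V\le c$ on $L$, a contradiction. Thus $V$ is constant on the invariant set $L$, which therefore consists of equilibria. Being finite and connected, $L$ is a point. □

## 3. Proof of Theorem 1.1

Define the step function

$$W(t)=w_n\quad\text{for }\tau_n\le t<\tau_{n+1},\qquad W(t)=w_0\quad\text{for }t<0.$$

Every limit of $W$ along a sequence of times tending to $+\infty$ belongs to $L$.

**LEMMA 3.1.** *Every sequence $s_j\to+\infty$ has a subsequence along which, for some $p\in L$,*

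$$W(s_j+t)\longrightarrow\Phi_t(p)$$

*uniformly for $t$ in bounded subsets of $\mathbf R$. In particular, $\Phi_t(p)$ is defined for all $t$.*

The lemma is proved at the end of the section.

**Invariance.** By A1, $L$ is nonempty and compact. Given $x=\lim w_{n_j}\in L$, apply the lemma to $s_j=\tau_{n_j}$. Then $p=x$, and $\Phi_t(x)=\lim W(s_j+t)\in L$ for every $t\in\mathbf R$.

**Proof of Proposition 1.2.** We claim that, for all large $s$,

$$W(s)\in U\quad\Longrightarrow\quad W(s+t)\in U\ \text{ for all } t\in[T,2T]. \tag{5}$$

Otherwise there are $s_j\to\infty$ and $t_j\in[T,2T]$ with $W(s_j)\in U$ and $W(s_j+t_j)\notin U$. Pass to a subsequence along which $t_j\to t$ and the conclusion of Lemma 3.1 holds. Since $U$ is open,

$$p=\lim W(s_j)\in L\cap\operatorname{clos}U,\qquad \Phi_t(p)=\lim W(s_j+t_j)\notin U,$$

contrary to (4).

As $U$ is open and meets $L$, there are arbitrarily large $s$ with $W(s)\in U$. Fix one from which (5) is valid onward. Every $t\ge T$ is a finite sum of numbers in $[T,2T]$, so $W(s+t)\in U$ for all $t\ge T$. □

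**Chains.** Fix $x\in L$ and $\delta,T>0$. Let $R$ be the set of endpoints of the $(\delta,T)$-chains in $L$ that start at $x$, and put

$$E=\{\Phi_t(p):p\in R,\ t\ge T\},\qquad U=\{y\in\mathbf R^m: d(y,E)<\delta/2\}.$$

Since $L$ is invariant and $\Phi_T(x)\in R$, the set $E$ is a nonempty subset of $L$. So $U$ meets $L$.

A point $y\in L\cap\operatorname{clos}U$ is at distance less than $\delta$ from some $\Phi_t(p)$ with $p\in R$ and $t\ge T$. It can therefore be appended to a chain ending at $p$. Hence

$$L\cap\operatorname{clos}U\subset R,\qquad\text{and so}\qquad \Phi_t(L\cap\operatorname{clos}U)\subset E\subset U\quad\text{for } t\ge T.$$

Proposition 1.2 gives $L=L\cap\operatorname{clos}U\subset R$. Thus every point of $L$, including $x$ itself, is the endpoint of a $(\delta,T)$-chain in $L$ from $x$.

**Connectedness.** Suppose that $L$ is the union of two disjoint nonempty compact sets $A$ and $B$, and take $\delta=d(A,B)>0$. Neither an orbit in $L$, which is connected, nor a jump shorter than $\delta$ can lead from $A$ to $B$. So no $(\delta,1)$-chain in $L$ does, contrary to what was just shown.

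It remains to prove the lemma.

**Proof of Lemma 3.1.** Let $Q$ be a compact set containing all the $w_n$, and let $M=\max_Q\|\overline H\|$. For $s\le s'$ with $s\in[\tau_n,\tau_{n+1})$ and $s'\in[\tau_k,\tau_{k+1})$, summing (3) gives

$$W(s')-W(s)-\int_s^{s'}\overline H(W(r))\,dr=\sum_{i=n}^{k-1}\gamma_iu_i+\sum_{i=n}^{k-1}\gamma_ib_i+(s-\tau_n)\overline H(w_n)-(s'-\tau_k)\overline H(w_k). \tag{6}$$

For each $T>0$, the right side tends to $0$ as $s\to\infty$, uniformly in $s'\in[s,s+T]$. Indeed, $\tau_k-\tau_n\le T+\gamma_n\le T+1$ for large $s$. So the first sum tends to $0$ by A3. The second has norm at most $(T+1)\sup_{i\ge n}\|b_i\|$, which tends to $0$ by A2. The last two terms have total norm at most $M(\gamma_n+\gamma_k)$.

Now set

$$z_j(t)=W(s_j)+\int_0^t\overline H(W(s_j+r))\,dr,\qquad t\in\mathbf R. \tag{7}$$

These functions are $M$-Lipschitz and $z_j(0)\in Q$. By the Arzelà–Ascoli theorem, a subsequence converges uniformly on bounded intervals to a continuous function $z$. By (6), applied to the times $s_j$ and $s_j+t$ in increasing order, $W(s_j+t)-z_j(t)\to0$ uniformly on bounded intervals. So $W(s_j+\cdot)$ converges to $z$ in the same sense, and $p=z(0)\in L$.

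Since $\overline H$ is uniformly continuous on $Q$, we may pass to the limit in (7):

$$z(t)=p+\int_0^t\overline H(z(r))\,dr\qquad\text{for all } t\in\mathbf R.$$

By uniqueness of integral curves, $z(t)=\Phi_t(p)$. This proves the lemma, and with it Theorem 1.1. □

**REMARK 3.2.** Benaïm (1996) takes the gains to be decreasing and $\Phi$ to be a continuous flow on all of $\mathbf R^m$. The proof above does not use the monotonicity of the gains, the existence of solutions for all time outside $L$, or the continuity of $\Phi_t(p)$ in $p$.
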